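\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}_N}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf How Many True Weights Does It Take to Improve a Specification Test of a Continuous Treatment Effect Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Linton and Zhang showed that their specification test statistic for a continuous treatment effect model has a smaller variance with estimated stabilized weights than with the true ones. We determine how many exact values of the true weight function it takes to improve on their statistic. We assume a bounded residual, a treatment and $r$ covariates with densities bounded above and below on a cube, and positive $\beta$-H\"older weights. Tests must keep their level over shrinking H\"older neighborhoods of a regular null law. In a sample of size $N$, true weights at $o(N^{(r+1)/(r+1+2\beta)})$ random units leave the local power envelope exactly where it is with none. If the weights can be evaluated at adaptively chosen points, the envelope is unchanged below $N^{1/(1+2\beta)}$ evaluations, takes a second explicit value between that order and $N^{r/(r+2\beta)}$, and reaches a third beyond it. If the chosen points must be sample units, each of these two thresholds is replaced by its maximum with $N^{1-2\beta/(r+1)}$. All thresholds are sharp, with no logarithmic gap. In an example, each step multiplies the efficiency by an arbitrarily large factor.
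\end{abstract}

\section{Introduction}\label{sec:intro}

Weighting is a standard way to remove confounding from an observational study. For a continuous treatment $T$ and covariates $X$, the usual choice is the stabilized weight $\pi_0(t,x)=f_T(t)/f_{T|X}(t|x)$ of \citet{RHB}. \citet{ALMZ} estimated it from a growing set of balancing equations. \citet{HLZ}, henceforth HLZ, used that estimator to test parametric models for average, quantile and other dose-response functions.

Theorem~2 of HLZ says that their statistic has a smaller asymptotic variance than its counterpart built from the $N$ true weights. This extends a phenomenon familiar for binary treatments \citep{Hahn,HIR}. \citet{SI} recently obtained a comparison of the same kind for another balancing method. \citet{CX} showed that the unrestricted treatment model is just identified, so that a first-order improvement of its regular estimators needs further information.

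True weights are one source of such information. Because $\pi_0$ involves the marginal density $f_T$, it satisfies
\begin{equation}\label{eq:ident}
\E\{1/\pi_0(T,x)\}=1\ \text{ for every } x,\qquad \E\{1/\pi_0(t,X)\}=1\ \text{ for every } t .
\end{equation}
A researcher who knew the whole function could use \eqref{eq:ident} as moment conditions. A researcher who can obtain only $M$ of its values, for instance by requesting them from the holder of a population register, cannot even compute the sample analogues. Classical efficiency theory does not say what these $M$ numbers are worth. Along a parametric submodel a single exact value typically reveals the parameter, so the usual least favorable submodels give no bound.

We answer this question for three ways of choosing the evaluation points. Let $X$ have dimension $r$, put $D=r+1$, and let the weights be $\beta$-H\"older. Table~\ref{tab} lists two thresholds $M_1\le M_2$ for each scheme. Under the boundedness and regularity conditions of Section~\ref{sec:framework}, and for tests that keep their level in H\"older neighborhoods of the null law, we prove the following.
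\begin{itemize}
\item If $M\ll M_1$, the true weights are worth nothing to first order. The variance obtained by HLZ cannot be reduced.
\item If $M_1\ll M\ll M_2$, they are worth exactly as much as the first family of identities in \eqref{eq:ident}. Throughout this range, further evaluations add nothing.
\item If $M\gg M_2$, they deliver the larger gain offered by the second family.
\end{itemize}
For $r=8$ and $\beta=4$, random units are useless below $N^{9/17}$, whereas selected units give a first gain beyond $N^{1/9}$ and a second beyond $N^{1/2}$.

\begin{table}[t]
\centering
\caption{Thresholds for the number of true weights, with $D=r+1$}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Evaluation scheme & $M_1$ & $M_2$\\
\hline
R: random units & $N^{D/(D+2\beta)}$ & $N^{D/(D+2\beta)}$\\
S: selected units & $N^{1/(1+2\beta)}\vee N^{1-2\beta/D}$ & $N^{r/(r+2\beta)}\vee N^{1-2\beta/D}$\\
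A: arbitrary points & $N^{1/(1+2\beta)}$ & $N^{r/(r+2\beta)}$\\
\hline
\end{tabular}
\end{table}

The closest statistical work that we know of treats the extra information as either present or absent. \citet{Frolich} explained that a known propensity score helps in estimating the effect on the treated by improving the estimate of the confounder distribution. \citet{SAW} showed that a known copula helps in estimating marginal distributions. \citet{MTK} derived efficiency bounds that treat observed survey weights as data, and \citet{Pour} compared known and unknown density ratios for weighted quantiles. The three variance formulas below come from projection calculations of this familiar kind. Our contribution is to locate the thresholds and to prove that the envelope is constant below and between them.

The upper bounds combine interpolation with a Monte Carlo correction, an idea that goes back to \citet{Bakh}; see also \citet{Novak} and \citet{BCLY}. Interpolation from random points without logarithmic loss is due to \citet{KK} and \citet{KS}. The lower bounds do not follow from those for numerical integration. A perturbed weight function must satisfy the continuum of identities \eqref{eq:ident} under both hypotheses. The sample is drawn from the perturbed law and may guide the choice of points. We also need the exact constant in the power envelope. We meet these requirements with a random field whose coefficients can be shifted to reproduce every answer that the researcher receives. To control the shift we apply it in both directions, a device from statistical mechanics \citep{Pfister,Richt}.

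Section~\ref{sec:framework} sets up the problem, Section~\ref{sec:ts} constructs the statistics, and Section~\ref{sec:large} states the results. Complete proofs are in the appendices.

\section{Basic framework}\label{sec:framework}

We observe $N$ independent copies of $O=(Z,Y)$, where $Z=(T,X)\in[0,1]^D$ and $r\ge1$. Under a law $P$, let $F$ and $G$ be the distributions of $T$ and $X$, let $Q$ be that of $Y$ given $Z$, and put $\rho=1/\pi_0$. Then $Z$ has density $\rho$ with respect to $F\otimes G$. We also write $F$ and $G$ for integration over $t$ and over $x$, so that \eqref{eq:ident} reads $F\rho=G\rho=1$. The inner product and norm of $L^2(F)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The letters $c$ and $C$ denote positive constants that do not depend on $N$.

Let $g(t;\theta)$, $\theta\in\Theta\subset\mathbb{R}^p$, be the working model, and let $m_\theta=m\{Y;g(T;\theta)\}$ be a generalized residual. Examples are $Y-g(T;\theta)$ and the centered indicator of $\{Y<g(T;\theta)\}$. Under unconfoundedness, the null hypothesis of HLZ is
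\[
H_0:\ e(\cdot\,;\theta)=0\ \text{ for some }\theta\in\Theta,\qquad\text{where }\ e(t;\theta):=\E(\pi_0m_\theta\mid T=t).
\]
We fix a law $P$ that satisfies $H_0$ at an interior point $\theta^*$, and write
\[
m=m_{\theta^*},\qquad \mu=\E(m\mid Z),\qquad \sigma^2(t)=\E\{\pi_0^2(m-\mu)^2\mid T=t\}.
\]
For $\beta>0$, let $C^\beta$ be the H\"older space of functions whose derivatives of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$.

\begin{assumption}\label{as:design}
$F$ and $G$ have densities bounded above and away from zero, and $\rho$ is a positive function in $C^\beta([0,1]^D)$.
\end{assumption}

\begin{assumption}\label{as:res}
(i) $m_\theta$ is bounded uniformly in $\theta$, and $\theta\mapsto m_\theta$ is continuous in $L^2(P)$ at $\theta^*$.
(ii) $e(\cdot\,;\theta)=d(\cdot)^\top(\theta-\theta^*)+o(|\theta-\theta^*|)$ in $L^2(F)$ for a bounded function $d$, and $\|e(\cdot\,;\theta)\|\ge c|\theta-\theta^*|$ on $\Theta$.
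(iii) $\sigma^2(t)\ge c$.
\end{assumption}

The residual need not be differentiable, and $\mu$ need not be smooth. Let $\mathcal{D}\subset L^2(F)$ be the span of the components of $d$.

Put $\eps=N^{-1/2}$. Take bounded functions $s_T(t)$, $s_X(x)$ and $s_Y(z,y)$ with $Fs_T=Gs_X=\E(s_Y\mid Z)=0$, and set $F_N=(1+\eps s_T)F$ and $G_N=(1+\eps s_X)G$. A \emph{local sequence} is a sequence of laws, defined for large $N$, of the form
\begin{equation}\label{eq:local}
P_N(dz,dy)=\rho_N(z)\,F_N(dt)\,G_N(dx)\,\{1+\eps s_Y(z,y)\}\,Q(dy\mid z),
\end{equation}
where $F_N\rho_N=G_N\rho_N=1$, the $\rho_N$ are bounded in $C^\beta$, and $\rho_N\to\rho$ uniformly. The marginals of $P_N$ are $F_N$ and $G_N$, and its stabilized weight is $1/\rho_N$. Under $P_N$ the function $e(\cdot\,;\theta^*)$ becomes $\eps\Delta_s+O(\eps^2)$, with \emph{drift}
\begin{equation}\label{eq:drift}
\Delta_s(t)=\int\{\E(ms_Y\mid Z=(t,x))+\mu(t,x)s_X(x)\}\,dG(x).
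\end{equation}
A drift in $\mathcal{D}$ is a local change of $\theta$. The Pitman alternatives in a direction $\Delta$ are therefore the local sequences with drift in $\Delta+\mathcal{D}$.

Besides the sample, the researcher receives the exact stabilized weight of the data generating law at up to $M=M_N$ points. Each point is a measurable function of the sample, the previous answers and an independent random seed. We consider three schemes.
\begin{itemize}
\item[R.] (Random units) The points are $Z_1,\dots,Z_M$.
\item[S.] (Selected units) Each point must be one of $Z_1,\dots,Z_N$.
\item[A.] (Arbitrary points) Each point may lie anywhere in $[0,1]^D$.
\end{itemize}
A test consists of such a rule and a function $\varphi_N\in[0,1]$ of the sample, the seed and the answers. Fix $\alpha\in(0,1)$. A sequence of tests is \emph{valid} if $\limsup\E_{P_N}\varphi_N\le\alpha$ along every local sequence whose members satisfy $H_0$. For bounded $\Delta$, the \emph{power envelope} is
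\[
\mathcal{E}(\Delta)=\sup_{\text{valid tests}}\ \inf_{(P_N):\,\Delta_s\in\Delta+\mathcal{D}}\ \liminf_{N\to\infty}\E_{P_N}\varphi_N .
\]

\noindent\emph{\textbf{Remark 1}. As usual for a power envelope \citep{CHS}, the supremum includes tests tailored to $P$ and $\Delta$. An upper bound on $\mathcal{E}$ therefore applies to every valid test, omnibus or directional. The tests with which we attain $\mathcal{E}$ are tailored in this way, but the statistics through which they use the true weights are not.}

\section{Test statistic}\label{sec:ts}

For $h\in L^2(F)$ define
\[
b_h(x)=\int h(t)\mu(t,x)\,dF(t),\qquad \eta_h(O)=\pi_0(Z)h(T)\{m-\mu(Z)\}+b_h(X).
\]
Under the conditions of their Theorem~1, the process of HLZ satisfies
\begin{equation}\label{eq:HLZ}
\widehat J_N(t)=N^{-1/2}\sum_{i=1}^N\eta_{h_t}(O_i)+o_P(1).
\end{equation}
Here $h_t$ is their weight function $\mathcal{H}(\cdot,t)$ minus a linear combination of the instruments used to estimate $\theta^*$, and $h_t\perp\mathcal{D}$. We use \eqref{eq:HLZ} only to interpret our results.

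We shall subtract from such a statistic approximations to the sample analogues of \eqref{eq:ident}. To treat both families together, let $(U,W)$ be either $(T,X)$ or $(X,T)$. Put $M_*=M_1$ in the first case and $M_*=M_2$ in the second. Let $\kappa\in\{1,r\}$ be the dimension of $U$, and fix a value $w_0$ of $W$. Suppose that $M/M_*\to\infty$. By discarding evaluations we may assume that $M\le M_*\log N$. Put $\vartheta=1/\log(M/M_*)$, which tends to zero slowly.

Under schemes R and S, the first $N'$ units form a pool, and $B$ is a dyadic cube of side $\tau$ that contains $w_0$. We take
\[
\text{R:}\quad N'=M,\quad \tau\asymp\vartheta;\qquad\qquad \text{S:}\quad N'=\lfloor\vartheta N\rfloor,\quad \tau^{D-\kappa}\asymp M/N'.
\]
Let $n=\lfloor\vartheta N'\tau^{D-\kappa}\rfloor$. We use the true weights of the first $2n$ pool units with $W_i\in B$, and set the statistic below to zero if there are fewer. The first $n$ of them are training points. The other $n$ form a set $\mathcal{L}$.

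To interpolate, fix an integer $k_0$ with the following property. If a box is cut into $k_0$ equal parts along each axis, then every polynomial of degree less than $\beta$ is bounded on the box by twice its maximum modulus on any set that meets all the parts. Such a $k_0$ exists by affine invariance and the equivalence of norms on polynomials. For dyadic $\ell\le1$, partition $[0,1]^\kappa\times B$ into boxes of side $\ell$ in $u$ and side $\ell\wedge\tau$ in $w$. Call a box \emph{full} if each of its parts contains a training point. Given $z$, take the smallest full box containing $z$, and fit a polynomial of degree less than $\beta$ by least squares to the reciprocal weights at one training point from each part. Let $\widehat\rho(z)$ be its value at $z$, or $1$ if there is no such box.

With $\pi_l$ the true weight of unit $l$, define
\begin{equation}\label{eq:C}
\bar\rho(u)=\frac1n\sum_{l\in\mathcal{L}}\widehat\rho(u,W_l),\qquad
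\widehat C(w_0)=\sqrt N\bigg\{\frac1{N-N'}\sum_{i>N'}\bar\rho(U_i)-\frac1n\sum_{l\in\mathcal{L}}\pi_l\,\widehat\rho(Z_l)\bigg\}.
\end{equation}

Under scheme A, take $n=\lfloor\vartheta M\rfloor$ and $N'=2n$, and let $\pi_l$ be the weight at $(U_l,w_0)$ for $l\le 2n$. Construct $\bar\rho$ by the same interpolation on $[0,1]^\kappa$ from the first $n$ values. In \eqref{eq:C}, replace the last average by $1+n^{-1}\sum_{l=n+1}^{2n}\{\bar\rho(U_l)-1/\pi_l\}$.

The construction uses $\beta$ but no other knowledge of $P$. It needs only $o(M)$ of the evaluations, so any fixed number of values $w_0$ can be handled at once. If $\widehat C$ is the vector of the resulting statistics and $\lambda$ is a coefficient vector, our test statistic is
\begin{equation}\label{eq:S}
S_N=N^{-1/2}\sum_{i=1}^N\eta_h(O_i)-\lambda^\top\widehat C .
\end{equation}

\section{Large sample properties}\label{sec:large}

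\subsection{Asymptotic properties of the correction}

Write $\GG f=N^{-1/2}\sum_{i}\{f(O_i)-\E_{P_N}f\}$.

\begin{theorem}\label{thm:C}
Suppose that Assumption~\ref{as:design} holds, and fix a scheme. Along every local sequence,
\begin{align*}
&(i)\quad \widehat C(x_0)=\GG\,\rho(T,x_0)+o_P(1)\ \text{ for each } x_0,\ \text{ if } M/M_1\to\infty;\\
&(ii)\quad \widehat C(t_0)=\GG\,\rho(t_0,X)+o_P(1)\ \text{ for each } t_0,\ \text{ if } M/M_2\to\infty.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:A}. The centering in $\GG$ is under $P_N$, so the correction removes noise without changing the drift.

\subsection{The power envelope}

Let $Kb=\E\{b(X)\mid T\}$ and $K'f=\E\{f(T)\mid X\}$, and let $\mathcal{N}\subset L^2(G)$ be the null space of $K$. For $b\in L^2(G)$ put $\Pi_0b=b$ and $\Pi_1b=b-Kb$, and let $\Pi_2b$ be the orthogonal projection of $b$ on $\mathcal{N}$. For $j=0,1,2$ define
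\[
V_j(h)=\int\sigma^2h^2\,dF+\E(\Pi_jb_h)^2,\qquad
I_j(\Delta)=\sup_{0\ne h\perp\mathcal{D}}\frac{\langle h,\Delta\rangle^2}{V_j(h)},
\]
and let $\mathcal{E}_j(\Delta)=\Phi\{I_j(\Delta)^{1/2}-z_\alpha\}$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. Since $K$ is a contraction that vanishes on $\mathcal{N}$, we have $V_0\ge V_1\ge V_2$. By \eqref{eq:HLZ}, the variance $\Sigma(t,t)$ of HLZ equals $V_0(h_t)$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:design} and~\ref{as:res} hold. Fix a scheme, let $M_1$ and $M_2$ be as in Table~\ref{tab}, and let $\Delta$ be bounded.
\begin{enumerate}
\item[(i)] If $M=o(M_1)$, then $\mathcal{E}(\Delta)=\mathcal{E}_0(\Delta)$.
\item[(ii)] If $M=o(M_2)$, then $\mathcal{E}(\Delta)\le\mathcal{E}_1(\Delta)$. Equality holds if also $M/M_1\to\infty$.
\item[(iii)] If $M/M_2\to\infty$, then $\mathcal{E}(\Delta)\ge\mathcal{E}_2(\Delta)$. Equality holds if the bounded elements of $\mathcal{N}$ are dense in $\mathcal{N}$.
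\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:B} and~\ref{app:C}. The density condition in (iii) holds if $\mathcal{N}=\{0\}$, and also if $\rho$ has finite rank. The range $M_1\ll M\ll M_2$ is nonempty under scheme A when $r\ge2$, and under scheme S when $r\ge2$ and $\beta>1/2$. For $\beta\ge r/2$, schemes S and A have the same thresholds.

The next result restates the lower bounds in terms of variance, as in Theorem~2 of HLZ.

\begin{cor}\label{cor}
Suppose that Assumptions~\ref{as:design} and~\ref{as:res} hold, and let $h\perp\mathcal{D}$ be bounded. Suppose that a statistic computed from the sample and $M$ true weights converges in law to $N(\langle h,\Delta_s\rangle,V)$ along every local sequence. Then $V\ge V_0(h)$ if $M=o(M_1)$, and $V\ge V_1(h)$ if $M=o(M_2)$.
\end{cor}

With $h=h_t$, the variance $\Sigma(t,t)$ therefore cannot be reduced below the first threshold. Beyond it, wherever \eqref{eq:HLZ} holds, $\widehat J_N(t)-\lambda^\top\widehat C$ has the same expansion as \eqref{eq:S}. Step~1 of Appendix~\ref{app:C} then shows that its variance can be brought arbitrarily close to $V_j(h_t)$ when $M/M_j\to\infty$, for $j=1,2$.

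\medskip
\noindent\emph{\textbf{Remark 2}. The upper bounds on $\mathcal{E}$ use only local sequences with $\rho_N\to\rho$ in $C^\beta$. They therefore remain true if validity is required only along these sequences. We do not determine the envelope when $M$ has exactly the order of a threshold, and we do not treat noisy evaluations or unknown $\beta$.}

\subsection{A special case}

Let $F$ and $G$ be uniform. Take smooth functions $f_1(t)$ and $f_2(x)$ with mean zero and variance one, with $f_1$ also orthogonal to $t$. For $0<\varrho<1/(\|f_1\|_\infty\|f_2\|_\infty)$ and $\varsigma>0$, let
\[
\rho(t,x)=1+\varrho f_1(t)f_2(x),\qquad Y=\theta_1^*+\theta_2^*T+f_1(T)f_2(X)+\varsigma\epsilon,
\]
where $\epsilon$ is an independent random sign. The linear average dose-response model is correct, and all our conditions hold for bounded $\Theta$. Here $b_h=\langle h,f_1\rangle f_2$, $Kf_2=\varrho f_1$, $\Pi_2f_2=0$ and $\sigma^2=\varsigma^2G\pi_0$. In the direction $\Delta=f_1$ we obtain
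\[
1/I_0=c_0\varsigma^2+1,\qquad 1/I_1=c_0\varsigma^2+1-\varrho^2,\qquad 1/I_2=c_0\varsigma^2,
\]
where $c_0=\min\{\int h^2\,G\pi_0\,dF:\ h\perp\mathcal{D},\ \langle h,f_1\rangle=1\}$ does not depend on $\varsigma$. Taking $f_1$ and $f_2$ to be smoothed square waves lets $\varrho$ approach one. Taking $\varsigma$ small then makes both $I_1/I_0$ and $I_2/I_1$ as large as we wish.

\appendix
\bigskip
\begin{center}{\large\bf APPENDICES}\end{center}

\section{Proof of Theorem~\ref{thm:C}}\label{app:A}

Consider first schemes R and S. We have $N'=o(N)$, $\tau\to0$ and $n\to\infty$. The number of pool units with $W_i\in B$ is binomial with mean at least $cn/\vartheta$, so it exceeds $2n$ with probability tending to one. Given this event, the $2n$ units used are independent draws from $P_N(\cdot\mid W\in B)$, and are independent of the units $i>N'$. We condition on it.

Let $\widetilde\rho=\widehat\rho-\rho_N$ and
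\[
\delta=n^{-1/\kappa}\vee(\tau^{D-\kappa}/n)^{1/D}.
\]
On a box at scale $\ell$, $\rho_N$ is within $C\ell^\beta$ of a polynomial of degree less than $\beta$. Least squares reproduces this polynomial. By the choice of $k_0$, it follows that $|\widetilde\rho(z)|\le C\ell^\beta$ whenever the box at scale $\ell$ containing $z$ is full, and $|\widetilde\rho|\le C$ always. For $\ell\ge\delta$, the expected number of training points in each part of that box is at least
\[
c\min\{n\ell^\kappa,\ n\ell^D/\tau^{D-\kappa}\}\ge c\ell/\delta .
\]
The box thus fails to be full with probability at most $Ce^{-c\ell/\delta}$. Summing over dyadic $\ell$ gives
\begin{equation}\label{eq:interp}
\sup_z\E\,\widetilde\rho(z)^2\le C\delta^{2\beta}.
\end{equation}

Let $P_U$ be the law of $U$ under $P_N$. Since $\int\rho_N(u,w)\,dP_U(u)=1$ for all $w$,
\begin{equation}\label{eq:MC}
\int\bar\rho\,dP_U-\frac1n\sum_{l\in\mathcal{L}}\pi_l\widehat\rho(Z_l)
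=\frac1n\sum_{l\in\mathcal{L}}\bigg\{\int\widetilde\rho(u,W_l)\,dP_U(u)-\frac{\widetilde\rho(Z_l)}{\rho_N(Z_l)}\bigg\}.
\end{equation}
The law of $U$ given $W=w$ is $\rho_N(u,w)\,dP_U(u)$. Given the training points, the summands are therefore independent with mean zero. By \eqref{eq:interp}, $\sqrt N$ times \eqref{eq:MC} has second moment at most $CN\delta^{2\beta}/n$. Up to a fixed power of $1/\vartheta$, this is bounded by a constant times
\[
NM^{-1-2\beta/D}\ \text{ under R},\qquad NM^{-1-2\beta/\kappa}\vee(N^{1-2\beta/D}/M)\ \text{ under S}.
\]
Both expressions are at most $M_*/M$. As $1/\vartheta=\log(M/M_*)$, the second moment tends to zero. Hence
\[
\widehat C(w_0)=\frac{\sqrt N}{N-N'}\sum_{i>N'}\Big\{\bar\rho(U_i)-\int\bar\rho\,dP_U\Big\}+o_P(1).
\]
By \eqref{eq:interp}, $\tau\to0$ and $\rho_N\to\rho$, we have $\E\int\{\bar\rho-\rho(\cdot,w_0)\}^2dP_U\to0$. Since $\bar\rho$ is independent of the units in the sum, Chebyshev's inequality lets us replace it by $\rho(\cdot,w_0)$. The omitted $N'=o(N)$ units are negligible.

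Under scheme A, \eqref{eq:interp} holds for $\widetilde\rho=\bar\rho-\rho_N(\cdot,w_0)$ with $\delta=n^{-1/\kappa}$. The right side of \eqref{eq:MC} becomes $n^{-1}\sum_{l=n+1}^{2n}\{\int\widetilde\rho\,dP_U-\widetilde\rho(U_l)\}$, and $Nn^{-1-2\beta/\kappa}\to0$. The rest is unchanged. \qed

\section{Hiding a perturbation of the weights}\label{app:B}

\subsection{The perturbation and the random field}

Let $s_T(t)$, $s_X(x)$ and $\gamma(t,x)$ be polynomials with $Fs_T=Gs_X=0$, and put
\[
\omega_N=Ks_X+K's_T-\eps\,\E(s_Ts_X)-(I-F_N)(I-G_N)\gamma .
\]
We have $F_N\rho=1+\eps K's_T$, $G_N\rho=1+\eps Ks_X$ and $F_NG_N\rho=1+\eps^2\E(s_Ts_X)$. Therefore
\begin{equation}\label{eq:rho1}
\rho-\eps\omega_N=1+(I-F_N)(I-G_N)(\rho+\eps\gamma),
\end{equation}
and this function integrates to one against $F_N$ and against $G_N$.

Let $\mathcal{A}$ consist of $Ks_X$ and the monomials in $t$ up to a fixed degree. Let $\mathcal{B}$ consist of $K's_T$ and the monomials in $x$ up to that degree. We take the degree at least as large as those of $s_T$, $s_X$ and $\gamma$. These functions lie in $C^\beta$, and $\omega_N$ is a linear combination, with bounded coefficients, of the products $f(t)f'(x)$ with $f\in\mathcal{A}$ and $f'\in\mathcal{B}$.

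Fix a mesh $\delta$ with $N^{-C}\le\delta\le N^{-c}$. Let $\{B_i(t)\}$ and $\{B_j(x)\}$ be smooth partitions of unity on $[0,1]$ and $[0,1]^r$, obtained by rescaling by $\delta$ the integer translates of a compactly supported function. We use two families $\psi_1,\dots,\psi_n$.
\begin{itemize}
\item \emph{Boxes.} For $k=(i,j,f,f')$, let $\psi_k=B_i(t)f(t)B_j(x)f'(x)$. The \emph{cell} of $k$ is the support of $B_iB_j$, and $n\asymp\delta^{-D}$.
\item \emph{Strips}, used only when $s_T=0$. For $k=(j,f,f')$, let $\psi_k=\{f(t)-Ff\}B_j(x)f'(x)$. The cell of $k$ is $[0,1]\times\operatorname{supp}B_j$, and $n\asymp\delta^{-r}$.
\end{itemize}
Each point lies in at most $C$ cells. Write $\Psi\xi=\sum_k\xi_k\psi_k$. Let $a=a_N\to0$ be positive, and put
\[
A=a\delta^\beta,\qquad u=\eps/A .
\]
By the partition of unity there is a vector $y$ with
\begin{equation}\label{eq:y}
\eps\omega_N=A\Psi y,\qquad |y|_\infty\le Cu .
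\end{equation}
For strips this uses $F\omega_N=0$, which holds when $s_T=0$.

Let $R_T$ be the $L^2(F)$ projection on the span of $1$ and $s_T$, acting on $t$. Define $R_X$ from $G$ and $s_X$ in the same way. Set
\[
L=A(I-R_T)(I-R_X)\Psi .
\]
Then
\begin{equation}\label{eq:marg}
FL\xi=F_NL\xi=GL\xi=G_NL\xi=0\qquad\text{for all }\xi .
\end{equation}
The functions $R_T(B_if)$ and $R_X(B_jf')$ are polynomials with coefficients $O(\delta)$ and $O(\delta^r)$. For strips, $R_T\Psi=0$. Expanding these polynomials with the partitions of unity gives $L=A\Psi(I-R)$ for a matrix $R$ with $|R_{kl}|\le C\bar R_{kl}$. Here $\bar R_{kl}=\delta^r$ for strips, and for boxes
\[
\bar R_{kl}=\delta\,1\{k,l\text{ have the same }j\}+\delta^r\,1\{k,l\text{ have the same }i\}+\delta^D .
\]
The matrix $\bar R$ is symmetric and has bounded row sums. In particular,
\begin{equation}\label{eq:holder}
\|L\xi\|_\infty\le CA|\xi|_\infty,\qquad \|L\xi\|_{C^\beta}\le Ca|\xi|_\infty .
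\end{equation}
The \emph{load} of a set $S$ of indices is $\Lambda(S)=\max_k\sum_{l\in S}\bar R_{kl}$.

\subsection{The masking lemma}

Let $\xi_1,\dots,\xi_n$ be independent with density $q(x)\propto\exp\{-1/(1-x^2)\}$ on $(-1,1)$. Put $\rho_\xi=\rho+L\xi$. For large $N$ this function is bounded above and away from zero. Given $\xi$, draw the sample from the law $P^0_\xi$ with density $\rho_\xi$ relative to $F\otimes G\otimes Q$. Throughout this appendix, $\Pb$ and $\E$ refer to this experiment.

We regard the answers as values of the reciprocal weight, and run a given test twice on the same sample and seed. In the \emph{first run} the answers are taken from $\rho_\xi$, and the output is $\varphi^0$. In the second they are taken from $\rho_\xi-\eps\omega_N$, and the output is $\varphi^1$. Let $S$ be the set of indices whose cell contains a point evaluated in the first run. Then $|S|\le CM$.

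\begin{lemma}\label{lem:mask}
Suppose that $M=o(n\wedge N)$, that $\Lambda(S)\to0$ in probability, and that one of the following holds:
\[
\text{(a)}\ \ u^2\sqrt{Mn}\to0;\qquad\quad\text{(b)}\ \ u^2M\to0\ \text{ and }\ NA^2/n=O(N^{-c}).
\]
Then $\E\varphi^1-\E\varphi^0\to0$.
\end{lemma}

\begin{proof}
Choose $\Lambda_N\to0$ so that $\mathcal{G}=\{\Lambda(S)\le\Lambda_N\}$ has probability tending to one. For a fixed sample and seed, let
\[
p(\xi)=\prod_kq(\xi_k)\prod_{i=1}^N\rho_\xi(Z_i),
\]
with $p=0$ outside $(-1,1)^n$. This is the joint density of $\xi$ and the sample.

Let $J(x)=(1-|x|)^{-3}$. The variable $J(\xi_1)$ has all moments, and $Jq$ is bounded. Within distance $(1-|x|)/2$ of $x$, the first two derivatives of $\log q$ are bounded in modulus by $CJ(x)$.

\smallskip
\emph{Step 1: a shift that reproduces the answers.}
On $\mathcal{G}$, for large $N$, the $S\times S$ submatrix of $R$ has $\ell^\infty$ operator norm at most $1/2$. Hence there is a unique $v=v(S)$ supported on $S$ with $(v-Rv)_k=y_k$ for $k\in S$, and $|v|_\infty\le Cu$. At an evaluated point only the $\psi_k$ with $k\in S$ can be nonzero. By \eqref{eq:y},
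\begin{equation}\label{eq:match}
Lv=\eps\omega_N\quad\text{at every point evaluated in the first run.}
\end{equation}
Since $|Rv|_\infty\le Cu\Lambda_N$, we also have
\begin{equation}\label{eq:Lv}
|Lv(z)|\le C\eps\,\big[1\{z\text{ lies in a cell of }S\}+\Lambda_N\big].
\end{equation}

Fix the sample and the seed, and define $\xi^\pm=\xi\pm v(S(\xi))$ on $\mathcal{G}$. By \eqref{eq:match} and induction over the evaluations, the run with answers from $\rho+L\xi^\pm\mp\eps\omega_N$ is identical to the first run at $\xi$. Thus $S(\xi)$, and hence $\xi$, can be recovered from $\xi^+$, and also from $\xi^-$. Each map $\xi\mapsto\xi^\pm$ is therefore injective. It is a translation on each of finitely many measurable pieces, so it preserves Lebesgue measure.

Put $H_\pm=1_{\mathcal{G}}\,p(\xi^\pm)/p(\xi)$. A change of variables gives
\begin{equation}\label{eq:cov}
\E H_\pm\le1,\qquad \E\varphi^1\ge\E(\varphi^0H_+),\qquad \E(1-\varphi^1)\ge\E\{(1-\varphi^0)H_+\}.
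\end{equation}

\smallskip
\emph{Step 2: reduction to a second difference.}
It suffices to prove that
\begin{equation}\label{eq:prod}
H_+H_-\ge1-o_P(1).
\end{equation}
Indeed, \eqref{eq:prod} implies $\E(\sqrt{H_+}-\sqrt{H_-})^2\le2-2\E\sqrt{H_+H_-}\le o(1)$. Together with \eqref{eq:prod}, this gives $H_+\ge1-o_P(1)$. Hence $\E(1-H_+)_+\to0$, and the lemma follows from \eqref{eq:cov}.

Let $\Gamma=\sum_{k\in S}J(\xi_k)$. When $u^2\Gamma$ is below a small constant, $|v_k|\le(1-|\xi_k|)/2$ for all $k$. The first-order terms in $\log(H_+H_-)$ cancel, and on $\mathcal{G}$ we then have
\[
\log(H_+H_-)\ge-Cu^2\Gamma-C\sum_{i=1}^NLv(Z_i)^2 .
\]
Let $N_k$ be the number of units in the cell of $k$. Then $\E\sum_kN_k^2\le C(N^2/n+N)$. By \eqref{eq:Lv} and the Cauchy--Schwarz inequality,
\[
\sum_{i=1}^NLv(Z_i)^2\le\frac CN\Big(M\sum_kN_k^2\Big)^{1/2}+C\Lambda_N^2=O_P\big(\sqrt{M/n+M/N}\big)+o(1)=o_P(1).
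\]
It remains to show that $u^2\Gamma=o_P(1)$. Under (a), this follows from $\Gamma\le\{|S|\sum_kJ(\xi_k)^2\}^{1/2}=O_P(\sqrt{Mn})$.

\smallskip
\emph{Step 3: under (b), the rule cannot seek out extreme coordinates.}
We show that $\Gamma=O_P(M)$. Let $\iota_k$ be the $k$th unit vector. Let $\mathcal{G}'$ be the part of $\mathcal{G}$ on which, for all $k$,
\begin{equation}\label{eq:good}
\begin{gathered}
J(\xi_k)\le(\log N)^4,\qquad \sum_l\bar R_{kl}J(\xi_l)\le C,\\
\Big|\sum_{i=1}^N\frac{L\iota_k(Z_i)}{\rho_\xi(Z_i)}\Big|\le1,\qquad \sum_{i=1}^NL\iota_k(Z_i)^2\le1 .
\end{gathered}
\end{equation}
For each $k$, these inequalities fail with probability smaller than any power of $1/N$. For the first, this follows from the form of $q$. The second sum is bounded by a constant times a sum of at most three averages, each of at least $c/\delta$ independent copies of $J(\xi_1)$, so Rosenthal's inequality applies. The last two follow from Bernstein's inequality given $\xi$. Indeed, $L\iota_k/\rho_\xi$ has mean zero by \eqref{eq:marg}, $|L\iota_k|\le CA=O(N^{-c})$, and $N\,\E\{L\iota_k(Z)^2\mid\xi\}\le CNA^2/n=O(N^{-c})$. Since $n$ is polynomial in $N$, $\Pb(\mathcal{G}')\to1$.

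Fix $k$ and work on $\mathcal{G}'\cap\{k\in S\}$. Let $S_k\subset S$ be the set of indices collected strictly before the first evaluation that falls in the cell of $k$. Thus $k\notin S_k$. Let $R_{[k]}$ be $R$ with its rows outside $S_k$ set to zero. Its $\ell^1$ operator norm is at most $C\Lambda_N\le1/2$. Define
\[
\widetilde v=(I-R_{[k]})^{-1}\iota_k .
\]
Then $|\widetilde v|_1\le2$, $\widetilde v_k=1$, and $\widetilde v-R\widetilde v$ vanishes on $S_k$. Hence $L\widetilde v$ vanishes at all the earlier evaluation points. For $l\ne k$ we have $|\widetilde v_l|\le C\sum_{l'}\bar R_{ll'}|\widetilde v_{l'}|$. By \eqref{eq:good},
\begin{equation}\label{eq:vt}
|\widetilde v_l|\le C\delta\le(1-|\xi_l|)/2\quad(l\ne k),\qquad \sum_{l\ne k}|\widetilde v_l|J(\xi_l)\le C .
\end{equation}

Suppose that $\xi_k\ge1/2$, and put $\xi'=\xi-\widetilde v$. The first runs at $\xi$ and at $\xi'$ agree up to and including the choice of the first point in the cell of $k$. So $k\in S(\xi')$ and $S_k(\xi')=S_k(\xi)$. As in Step~1, the map $\xi\mapsto\xi'$ is injective and preserves Lebesgue measure.

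We now compare $p(\xi')$ with $p(\xi)$. We have $|\xi_k'|\le1/2$, so $q(\xi'_k)\ge c$. By \eqref{eq:vt}, the product of the other prior factors falls by at most a constant factor. The same holds for $\prod_i\rho_\xi(Z_i)$, by the last two bounds in \eqref{eq:good}, $|\widetilde v|_1\le2$ and $\log(1+x)\ge x-x^2$ for small $x$. Therefore
\[
p(\xi')\ge c\,p(\xi)/q(\xi_k)\ge c\,J(\xi_k)\,p(\xi).
\]
Integration gives
\[
\E\big[J(\xi_k)\,1\{\mathcal{G}',\ k\in S,\ \xi_k\ge1/2\}\big]\le C\,\Pb(k\in S).
\]
The case $\xi_k\le-1/2$ is symmetric, and $J(\xi_k)\le8$ otherwise. Summing over $k$ yields $\E(\Gamma1_{\mathcal{G}'})\le C\,\E|S|\le CM$. Under (b), it follows that $u^2\Gamma=o_P(1)$.
\end{proof}

\begin{lemma}\label{lem:load}
Always $\Lambda(S)\le CM\delta$ for boxes and $\Lambda(S)\le CM\delta^r$ for strips. For boxes, if all evaluated points are among $Z_1,\dots,Z_{N_1}$ and $N_1\delta^D\to0$, then $\Lambda(S)\to0$ in probability.
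\end{lemma}

\begin{proof}
The first claim follows from $|S|\le CM$. For the second, let $n_j$ count those of the $N_1$ units with $X\in\operatorname{supp}B_j$, and let $n_i'$ count those with $T\in\operatorname{supp}B_i$. Then
\[
\Lambda(S)\le C\big(\delta\max_jn_j+\delta^r\max_in_i'+\delta^DN_1\big).
\]
Given $\xi$, $n_j$ is binomial with mean at most $CN_1\delta^r$. For fixed $x>0$ and large $N$, this gives $\Pb(n_j\ge x/\delta)\le(CN_1\delta^D/x)^{x/\delta}$. The same bound, with exponent $x/\delta^r$, holds for $\Pb(n_i'\ge x/\delta^r)$. A union bound finishes the proof.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:C}

\emph{Step 1: attainability.}
We first show that a local sequence satisfying $H_0$ has drift in $\mathcal{D}$. Under $P_N$ the function $e(\cdot\,;\theta)$ becomes $e(\cdot\,;\theta)+\eps\Delta_{s,\theta}+O(\eps^2)$, where $\Delta_{s,\theta}$ is \eqref{eq:drift} computed from $m_\theta$. If this vanishes at $\theta_N$, Assumption~\ref{as:res} gives first $\theta_N-\theta^*=O(\eps)$, and then $d^\top(\theta_N-\theta^*)/\eps+\Delta_s\to0$ in $L^2(F)$. Hence $\Delta_s\in\mathcal{D}$.

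Let $h\perp\mathcal{D}$ be bounded and nonzero. We have $Gb_h=\langle h,e(\cdot\,;\theta^*)\rangle=0$ and $\rho_N\pi_0\to1$ uniformly, so \eqref{eq:local} gives $\sqrt N\,\E_{P_N}\eta_h\to\langle h,\Delta_s\rangle$. Let $\chi$ be the vector of functions that corresponds to $\widehat C$ in Theorem~\ref{thm:C}. That theorem and Lindeberg's theorem show that \eqref{eq:S} converges in law, along every local sequence, to $N(\langle h,\Delta_s\rangle,V)$ with
\[
V=\int\sigma^2h^2\,dF+\operatorname{Var}(b_h-\lambda^\top\chi).
\]
The test that rejects when $S_N>z_\alpha\sqrt V$ is therefore valid. Its power tends to $\Phi(\langle h,\Delta\rangle/\sqrt V-z_\alpha)$ whenever $\Delta_s\in\Delta+\mathcal{D}$.

With no correction, $V=V_0(h)$. If $M/M_1\to\infty$, we may use the functions $\rho(T,x_0)$. Their closed span contains $Kb_h=\int\rho(\cdot,x)b_h(x)\,dG(x)$, so $V$ can be brought arbitrarily close to $V_1(h)$. If $M/M_2\to\infty$, we may use the functions $\rho(t_0,X)$. Their orthogonal complement in $L^2(G)$ is $\mathcal{N}$, so $V$ can be brought arbitrarily close to $V_2(h)$. Bounded functions are dense in $\mathcal{D}^\perp$, and $V_j(h)\asymp\|h\|^2$. Hence $\mathcal{E}\ge\mathcal{E}_0$ always, and $\mathcal{E}\ge\mathcal{E}_j$ if $M/M_j\to\infty$, for $j=1,2$.

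\smallskip
\emph{Step 2: nearly least favorable scores.}
Fix $j$, and let $V_j(\cdot,\cdot)$ be the bilinear form of $V_j$. By the Riesz theorem there is an $h^*\perp\mathcal{D}$ with $V_j(h^*,h)=\langle h,\Delta\rangle$ for all $h\perp\mathcal{D}$, and $V_j(h^*)=I_j(\Delta)$. Put
\[
s^*=\Pi_jb_{h^*},\quad s_T^*=\E(s^*\mid T),\quad s_X^*=\E(s^*\mid X),\quad \Delta^*=\sigma^2h^*+G(\mu s_X^*).
\]
Each $\Pi_j$ is the restriction of an orthogonal projection in $L^2(P)$, so $\langle h,\Delta^*\rangle=V_j(h^*,h)$ for all $h\in L^2(F)$. Hence $\Delta^*\in\Delta+\mathcal{D}$, and in particular $\Delta^*$ is bounded.

For $j=0,1$, the function
\[
\gamma^*=\rho\,(s^*-s_T^*-s_X^*)+Ks_X^*+K's_T^*
\]
satisfies $F\gamma^*=G\gamma^*=0$. Choose polynomials $s_T$, $s_X$ and $\gamma$ close to $s_T^*$, $s_X^*$ and $\gamma^*$ in $L^2$, with $Fs_T=Gs_X=0$. For $j=1$ we have $s_T^*=0$, and we take $s_T=0$. Let $\omega=Ks_X+K's_T-(I-F)(I-G)\gamma$ be the uniform limit of $\omega_N$. Then
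\[
s_Z=s_T+s_X-\omega/\rho
\]
is as close to $s^*$ in $L^2(P)$ as we wish. For $j=2$, under the density condition, take $s_T=0$ and a bounded $s_Z=s_X\in\mathcal{N}$ close to $s^*$.

In all cases set
\[
s_Y=\pi_0\widetilde h\,(m-\mu),\qquad \widetilde h=\{\Delta^*-G(\mu s_X)\}/\sigma^2 .
\]
The function $\widetilde h$ is bounded and close to $h^*$, and the drift \eqref{eq:drift} is exactly $\Delta^*$. The total score $s=s_Z+s_Y$ has $\E_Ps^2$ as close to $I_j(\Delta)$ as we wish.

\smallskip
\emph{Step 3: the power bound.}
Let $j\in\{0,1\}$, take a valid test, and suppose that Lemma~\ref{lem:mask} applies. Let $P^1_\xi$ be the law \eqref{eq:local} with the scores of Step~2 and $\rho_N=\rho_\xi-\eps\omega_N$. By \eqref{eq:rho1}, \eqref{eq:marg} and \eqref{eq:holder}, every choice of $\xi=\xi_N\in(-1,1)^n$ makes both $P^0_\xi$ and $P^1_\xi$ local sequences. The first has the same $F$, $G$ and $Q$ as $P$, so it satisfies $H_0$. The second has drift $\Delta^*$.

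Validity along a nearly worst choice of $\xi_N$ gives $\limsup\E\varphi^0\le\alpha$. By Lemma~\ref{lem:mask}, $\limsup\E\varphi^1\le\alpha$. Next,
\[
dP^1_\xi/dP^0_\xi=(1+\eps s_T)(1+\eps s_X)(1+\eps s_Y)(1-\eps\omega_N/\rho_\xi)=1+\eps s_{N,\xi},
\]
where $s_{N,\xi}$ has mean zero under $P^0_\xi$ and converges to $s$ uniformly in the observation and in $\xi$. The likelihood ratio $\ell_N$ of the whole sample thus has mean one and converges in law to $\ell=\exp(\nu\mathcal{Z}-\nu^2/2)$, where $\nu^2=\E_Ps^2$ and $\mathcal{Z}$ is standard normal.

The second run uses the true weights of $P^1_\xi$. The power under $P^1_\xi$, averaged over $\xi$, is therefore $\E(\varphi^1\ell_N)$. For any $x>0$,
\[
\E(\varphi^1\ell_N)\le x\,\E\varphi^1+1-\E(\ell_N\wedge x)\le x\alpha+\E(\ell-x)_++o(1).
\]
At $x=\exp(\nu z_\alpha-\nu^2/2)$ the right side is $\Phi(\nu-z_\alpha)+o(1)$. Some $\xi_N$ gives a power no larger than the average. Letting $\nu^2\to I_j(\Delta)$ proves that $\mathcal{E}\le\mathcal{E}_j$.

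For $j=2$ no random field is needed. Since $s_X\in\mathcal{N}$, we may take $\rho_N=\rho$. The answers are then the same under $P$ and $P_N$, and the same inequality gives $\mathcal{E}\le\mathcal{E}_2$ for every $M$.

\smallskip
\emph{Step 4: choice of the mesh.}
We verify the hypotheses of Lemma~\ref{lem:mask} when $M=o(M_*)$, in each of the following four cases.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccccc}
\hline
Case & Scheme & $M_*$ & $j$ & Family & $\delta$ & Condition\\
\hline
1 & R & $N^{D/(D+2\beta)}$ & 0 & boxes & $N^{-1/(D+2\beta)}$ & (a)\\
2 & A & $N^{1/(1+2\beta)}$ & 0 & boxes & $N^{-1/(1+2\beta)}$ & (b)\\
3 & A & $N^{r/(r+2\beta)}$ & 1 & strips & $N^{-1/(r+2\beta)}$ & (a)\\
4 & S & $N^{1-2\beta/D}$ & 0 & boxes & $aN^{-1/D}$ & (b)\\
\hline
\end{tabular}
\end{center}
Put $\zeta=(M/M_*)\vee(1/\log N)$ and $a=\zeta^{1/(8+4\beta)}$. In every case $M=o(n\wedge N)$. In Cases~1--3 we have $N\delta^{2\beta}=M_*$, so $u^2=1/(a^2M_*)$.

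In Cases~1 and~3, $n\asymp M_*$, so $u^2\sqrt{Mn}\le C\zeta^{1/2}/a^2\to0$. In Case~2, $u^2M\le\zeta/a^2\to0$ and $NA^2/n\le C\delta^r$. In Case~4, $u^2M\le\zeta/a^{2+2\beta}\to0$ and $NA^2/n\le CN^{-2\beta/D}$.

The load tends to zero by Lemma~\ref{lem:load}. In Cases~2 and~3 it is at most $C\zeta$. In Case~1 take $N_1=M$, so that $N_1\delta^D\le\zeta$. In Case~4 take $N_1=N$, so that $N_1\delta^D=a^D$.

Every rule of scheme S is also a rule of scheme A, and $\mathcal{E}_0\le\mathcal{E}_1$. The four cases therefore show, for each scheme, that $\mathcal{E}\le\mathcal{E}_0$ if $M=o(M_1)$ and that $\mathcal{E}\le\mathcal{E}_1$ if $M=o(M_2)$. Together with Step~1 and the last paragraph of Step~3, this proves Theorem~\ref{thm:main}. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
We may assume that $h\ne0$ and, by adding a small independent normal variable, that $V>0$. Let $j=0$ if $M=o(M_1)$, and $j=1$ if we assume only $M=o(M_2)$. The function
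\[
\Delta=\sigma^2h+G\{\mu\,\E(\Pi_jb_h\mid X)\}
\]
is bounded and satisfies $\langle h',\Delta\rangle=V_j(h,h')$ for all $h'$. Hence $I_j(\Delta)=\langle h,\Delta\rangle=V_j(h)$. Rejecting when the statistic exceeds $z_\alpha\sqrt V$ gives a valid test with limiting power $\Phi\{V_j(h)/\sqrt V-z_\alpha\}$. By Theorem~\ref{thm:main}, $V_j(h)/\sqrt V\le V_j(h)^{1/2}$, which is the claim.
\end{proof}

\end{document}
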